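# On the Logic of "Black Box" Classifiers of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Lorini represent a black box by the set of classifiers that an agent considers possible, and reason about it in a decidable product modal logic. Their semantics leaves this set unrestricted, whereas a trained classifier usually comes from a hypothesis class of limited capacity. We study the logic under such restrictions, for two output values and infinitely many available features. Satisfiability over sets of classifiers of VC dimension at most $d$ is decidable if and only if $d\le1$. Over axis-parallel boxes on an unknown $n$-dimensional representation of the inputs, it is decidable if and only if $n=1$. For Littlestone dimension at most $d$, it is decidable for $d\le1$ and undecidable for $d\ge3$. The same holds for finite models. Nevertheless, every formula with a model of VC dimension $d$ has a model of exponential size and VC dimension at most $d+1$. Hence the least VC dimension compatible with a formula can be computed to within one, but not exactly.

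## 1 Introduction

Logic-based approaches to explainable AI derive the explanation of a decision from a complete description of the classifier [6,12]. Liu and Lorini [14] extended this programme to classifiers that are only partially known. They represent a black box by a set of possible classifiers, and use two modalities, ranging over input instances and over classifiers. They axiomatize the resulting logic and show that its satisfiability problem is in NEXPTIME.

This logic is intended for systems obtained by machine learning, but it omits the assumption that makes learning possible. A set of classifiers is PAC learnable when its VC dimension is finite, under the usual measurability conditions [3]. It is learnable online with at most $d$ mistakes when its Littlestone dimension is at most $d$ [13]. An agent often knows such a bound, or even the form of the hypotheses, without knowing the trained parameters. This knowledge lets her draw conclusions about inputs that she has never queried.

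The question of this paper is whether these conclusions can be computed. We keep the language of [14], with two output values and infinitely many features, and restrict only the models. The results for satisfiability, over all models and over finite models, are as follows.

| Set of possible classifiers | Decidable | Undecidable |
|---|---|---|
| VC dimension at most $d$ | $d\le1$ | every $d\ge2$ |
| boxes on an unknown representation in $\mathbb R^n$ | $n=1$ | every $n\ge2$ |
| Littlestone dimension at most $d$ | $d\le1$ | every $d\ge3$ |

Littlestone dimension two is left open. For VC dimension we also show that one unit of slack removes the undecidability. There is a coNEXPTIME entailment test which is sound for dimension $d$ and accepts every entailment valid for dimension $d+1$.

Liu and Lorini ask whether the good behaviour of the proper normal extensions of $\mathrm{S5}^2$, whose satisfiability problems are in NP [2], carries over to their logic. Our results show that it fails for natural extensions of that logic, which are not closed under uniform substitution. Finiteness of the VC dimension is known to be undecidable for classes given by a program [5,21]. Here, in contrast, the class is described in a decidable logic, and every consistent description has a finite model. Modal logics of rectangles are known to be undecidable when their modalities express topological relations between regions [15], whereas our language sees only membership of a point in a region. From the study of two-variable logics we borrow the use of homomorphic images of grids [8,16] and the selection of types and witnesses [7].

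Section 2 introduces the language and the classes of models. Section 3 proves the results in the table, and Section 4 proves the approximation theorem. Section 5 applies them to explanations.

## 2 Language and Semantics

Let $\mathit{Atm}_0$ be a countably infinite set of atoms, called features. The output values are $0$ and $1$, and we write $\mathsf t$ for the decision atom $\mathsf t(1)$ of [14]. The language $\mathcal L$ is given by
$$\varphi::=p\mid\mathsf t\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_{\mathtt I}\varphi\mid\Box_{\mathtt F}\varphi,$$
where $p\in\mathit{Atm}_0$. The duals of the modalities are $\Diamond_{\mathtt I}$ and $\Diamond_{\mathtt F}$, and $|\varphi|$ is the length of $\varphi$.

**Definition 1 ([14]).** A *multi-classifier model* (MCM) is a pair $\Gamma=(S,\Phi)$ of nonempty sets, with $S\subseteq2^{\mathit{Atm}_0}$ and $\Phi\subseteq\{0,1\}^S$. It is *finite* if $S$ is. For an instance $s\in S$ and a classifier $f\in\Phi$, the non-Boolean truth conditions are:

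- $(\Gamma,s,f)\models p$ iff $p\in s$;
- $(\Gamma,s,f)\models\mathsf t$ iff $f(s)=1$;
- $(\Gamma,s,f)\models\Box_{\mathtt I}\varphi$ iff $(\Gamma,s',f)\models\varphi$ for all $s'\in S$;
- $(\Gamma,s,f)\models\Box_{\mathtt F}\varphi$ iff $(\Gamma,s,f')\models\varphi$ for all $f'\in\Phi$.

We identify a classifier with the set of instances that it *accepts*, that is, maps to $1$. When constructing a countable model of a formula, we allow several instances with the same valuation, and repeated classifiers. Giving each instance a private unused feature and merging equal classifiers then produces an MCM.

A set $Y\subseteq S$ is *shattered* if each of its subsets is *cut out*, that is, equals $f\cap Y$ for some $f\in\Phi$. The *VC dimension* $\mathrm{VC}(\Phi)$ is the supremum of the sizes of the finite shattered sets.

Let $\Phi_s=\{f\in\Phi:s\in f\}$. The *Littlestone dimension* $\mathrm{Ld}(\Phi)$ is $-1$ if $\Phi$ is empty and is nonnegative otherwise. For $m\ge0$, it is at least $m+1$ iff there is an $s$ for which both $\Phi_s$ and $\Phi\setminus\Phi_s$ have Littlestone dimension at least $m$. For nonempty $\Phi$ we have $\mathrm{VC}(\Phi)\le\mathrm{Ld}(\Phi)\le\log_2|\Phi|$. Moreover, $\mathrm{Ld}(\Phi)\le1$ if $\Phi$ is a *sunflower*, meaning that every instance is accepted by all of its members or by at most one.

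**Definition 2.** $\mathbf{VC}_d$ and $\mathbf{LD}_d$ are the classes of MCMs with $\mathrm{VC}(\Phi)\le d$ and $\mathrm{Ld}(\Phi)\le d$, respectively. For $n\ge1$, $\mathbf{BOX}_n$ is the class of MCMs for which there is a map $e:S\to\mathbb R^n$ such that every $f\in\Phi$ is the preimage under $e$ of a product of $n$ intervals.

In $\mathbf{BOX}_n$, the agent knows that the classifier is a conjunction of threshold tests on $n$ scores, but does not know how the scores are computed.

**Example 1.** Suppose that the possible classifiers include one that accepts everything, one that accepts nothing, and one that accepts exactly the instances satisfying $p$. In $\mathbf{VC}_1$ this entails
$$\Box_{\mathtt F}\big(\Diamond_{\mathtt I}(\neg p\wedge\mathsf t)\to\Box_{\mathtt I}(p\to\mathsf t)\big),$$
since a counterexample would complete a shattered pair. After seeing the black box accept a single instance without $p$, the agent knows that $p$ suffices for acceptance. The entailment fails without the bound.

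We will describe formulas in words, as follows. Fix finitely many features, called *colours*, and require each instance to have exactly one. A set $A$ of colours stands both for their disjunction and for the set of instances having one of them. A classifier *includes*, *avoids* or *meets* $A$ if it satisfies $\Box_{\mathtt I}(A\to\mathsf t)$, $\Box_{\mathtt I}(A\to\neg\mathsf t)$ or $\Diamond_{\mathtt I}(A\wedge\mathsf t)$, respectively. For a Boolean combination $\pi$ of these conditions, we use four kinds of requirement:

- $A$ is nonempty: $\Diamond_{\mathtt I}A$;
- some classifier satisfies $\pi$: $\Diamond_{\mathtt F}\pi$;
- every classifier satisfies $\pi$: $\Box_{\mathtt F}\pi$;
- every instance in $A$ is accepted by a classifier satisfying $\pi$: $\Box_{\mathtt I}(A\to\Diamond_{\mathtt F}(\mathsf t\wedge\pi))$.

Their truth does not depend on the point of evaluation. Some colours will be called *markers*. These are always required to be nonempty. In a given model we fix one instance of each marker, and denote it by the same symbol.

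## 3 Decidability and Axiomatics

We first treat dimension one. We then encode tilings to handle the two combinatorial dimensions, and Post's correspondence problem to handle boxes.

### 3.1 One-Dimensional Case

A *tree* is a partial order in which the predecessors of each element are linearly ordered. The first-order theory of trees with unary predicates is decidable [10]. So are the monadic second-order theories of finite trees, of countable linear orders and of finite linear orders [18]. The tree representation used below is due to Ben-David [1].

**Theorem 1.** *Satisfiability and finite satisfiability are decidable relative to $\mathbf{VC}_d$ and $\mathbf{LD}_d$ for $d\le1$, and relative to $\mathbf{BOX}_1$.*

*Proof.* Let $\mathrm{VC}(\Phi)\le1$. Fix $f_0\in\Phi$ and put $D_s=\{f:f(s)\ne f_0(s)\}$. If $D_s$ and $D_{s'}$ intersect, then one contains the other, since otherwise $\{s,s'\}$ is shattered. Order the disjoint union of $S$ and $\Phi$ as follows:

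- $s<f$ if $f\in D_s$;
- $s<s'$ if $\emptyset\ne D_{s'}\subsetneq D_s$, or if $\emptyset\ne D_{s'}=D_s$ and $s$ precedes $s'$ in a fixed linear order.

This is a tree. Add predicates for $S$, for the instances accepted by $f_0$, and for the features in the given formula $\varphi$. The relation $f(s)=1$ is then defined by a fixed first-order formula. Both truth of $\varphi$ at some point and the bound on the dimension are first-order properties of the structure so defined. By the Löwenheim–Skolem theorem, (finite) satisfiability of $\varphi$ reduces to satisfiability of a first-order sentence in a (finite) tree.

For $\mathbf{BOX}_1$, we may assume that $S$ is a countable linear order and that the classifiers are convex sets. Every such model is in $\mathbf{BOX}_1$, since countable orders embed in $\mathbb R$.

Introduce a set variable $X_\psi$ for each subformula $\Box_{\mathtt F}\psi$ of $\varphi$. Reading $\Box_{\mathtt F}\psi$ as $s\in X_\psi$ makes the truth of each subformula at $(s,J)$ definable, where $J$ is a set variable. Call $J$ *admissible* if it is convex and $\psi$ holds at $(s,J)$ for every such $\psi$ and every $s\in X_\psi$. Require that:

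- for each $s\notin X_\psi$, some admissible $J$ falsifies $\psi$ at $(s,J)$;
- $\varphi$ holds at some $(s,J)$ with $J$ admissible.

Every model of $\varphi$ yields sets $X_\psi$ with these properties. Conversely, given such sets, the admissible sets form a model of $\varphi$, by induction on subformulas. The requirements are monadic second-order, so both problems are decidable. ∎

### 3.2 Grids

A *domino system* is a triple $\mathcal D=(T,H_1,H_2)$ with $T$ finite and $H_1,H_2\subseteq T^2$. Let $e_1,e_2$ be the unit vectors. A *tiling* of $\mathbb N^2$, or of a torus $(\mathbb Z/m\mathbb Z)^2$, is a map $\tau$ into $T$ such that $(\tau(x),\tau(x+e_i))\in H_i$ for all $x$ and $i$. We use the theorem of Gurevich and Koryakov [9] (see also [4]): no decidable set contains every system that tiles a torus and contains only systems that tile $\mathbb N^2$.

Throughout Sections 3.2–3.4, $u$ ranges over the set $Z=(\mathbb Z/3\mathbb Z)^2$ of *positions*, $\equiv$ is congruence modulo $3$, and $\{i,j\}=\{1,2\}$.

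The colours are the pairs $(u,\tau)\in Z\times T$, together with some markers. Let $G_u=\{u\}\times T$ and $G=\bigcup_uG_u$. A classifier *has marker set* $N$ if it includes the markers in $N$ and avoids all other markers. For each $u$ we will specify a set $M_u$ of markers. A *$u$-square* is a classifier with marker set $M_u$ that meets each of $G_u$, $G_{u+e_1}$, $G_{u+e_2}$ and $G_{u+e_1+e_2}$.

The formula $\gamma_{\mathcal D}$ has the following requirements.

- **(G1)** $G_{(0,0)}$ is nonempty.
- **(G2)** Every instance in $G_u$ is accepted by a $u$-square.
- **(G3)** If $(\tau,\tau')\notin H_i$, no $u$-square meets both $(u,\tau)$ and $(u+e_i,\tau')$.

It also has further requirements, called *items*, which depend on the class of models. These have two forms.

- $[N,U]$, where $U\subseteq Z$: some classifier has marker set $N$, includes $G_u$ for $u\in U$, and avoids the rest of $G$.
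- $\langle N,u\rangle$: every instance in $G_u$ is accepted by a classifier that has marker set $N$ and avoids $G\setminus G_u$.

The items will leave so little room below the dimension bound that adjacent squares are forced to share an edge.

**Definition 3.** A *defect* consists of $u$, $i$, a $(u-e_j)$-square $f$, a $u$-square $f'$, and instances $a\in G_u$ and $b\in G_{u+e_i}$ such that $a,b\in f$, $a\in f'$ and $b\notin f'$.

**Lemma 1.** *If $\gamma_{\mathcal D}$ has a model without defects, then $\mathcal D$ tiles $\mathbb N^2$.*

*Proof.* Reading positions modulo $3$, we choose for each $x\in\mathbb N^2$ an instance $a(x)\in G_x$ and an $x$-square $f(x)$ that accepts $a(x)$, $a(x+e_1)$, $a(x+e_2)$ and $a(x+e_1+e_2)$. Choose $a(0,0)$ by (G1), and process the points in order of $x_1+x_2$.

When $x$ is processed, $a(x)$ is already defined. Choose $f(x)\ni a(x)$ by (G2). For $i=1,2$ there are two cases.

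- If $x_j=0$, choose $a(x+e_i)$ in $f(x)\cap G_{x+e_i}$.
- If $x_j>0$, then $a(x+e_i)$ is already defined, and $f(x-e_j)$ accepts both it and $a(x)$. As there is no defect, $f(x)$ accepts it too.

Finally, choose $a(x+e_1+e_2)$ in $f(x)\cap G_{x+e_1+e_2}$. Each $a(y)$ is chosen exactly once. By (G3), the colours of these instances give a tiling. ∎

Conversely, suppose that $\tau$ tiles a torus $X=(\mathbb Z/m\mathbb Z)^2$. We may assume that $6$ divides $m$. Call $Q(x)=\{x,x+e_1,x+e_2,x+e_1+e_2\}$ a *cell*.

The *intended model* has an instance $x$ of colour $(x\bmod3,\tau(x))$ for each $x\in X$, and one instance of each marker. Its classifiers are:

- $q(x)=Q(x)\cup M_{x\bmod3}$, for each $x\in X$;
- $N\cup\{x:x\bmod3\in U\}$, for each item $[N,U]$;
- $N\cup\{x\}$, for each item $\langle N,u\rangle$ and each $x\equiv u$.

No item below has $N=M_u$ and meets four positions. Hence the $q(x)$ are the only squares, and the intended model satisfies $\gamma_{\mathcal D}$. We use three facts about cells, each of which follows by looking at the two coordinates separately.

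- **(F1)** Two points that differ in both coordinates lie in at most one common cell.
- **(F2)** If $x\equiv x'$ and $x\ne x'$, then no cell meets both $Q(x)$ and $Q(x')$. In particular these two cells are disjoint.
- **(F3)** If three distinct points pairwise share a cell, then one cell contains all three, and two of them differ in both coordinates.

By Lemma 1 and the theorem of Gurevich and Koryakov, satisfiability and finite satisfiability relative to a class are both undecidable once we choose markers and items such that:

1. every model of $\gamma_{\mathcal D}$ with a defect lies outside the class;
2. every intended model lies in the class.

### 3.3 VC Dimension

Our first choice makes a defect supply the last two patterns of a shattered set.

**Theorem 2.** *For every $d\ge2$, satisfiability and finite satisfiability relative to $\mathbf{VC}_d$ are undecidable.*

*Proof.* The markers form two sets, $C=\{c_u:u\in Z\}$ and $K=\{k_1,\dots,k_{d-2}\}$. Put $M_u=K\cup\{c_u\}$. For all $K'\subseteq K$, $u$ and $i$, take the items
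$$[K',\emptyset],\quad[K'\cup\{c_u\},\emptyset],\quad[K'\cup C,Z],\quad\langle K',u\rangle,\quad\langle K'\cup\{c_u\},u+e_i\rangle.\tag{1}$$
For all $K'\subsetneq K$ and $u$, take also
$$[K',Z],\qquad\langle K'\cup\{c_u\},u\rangle.\tag{2}$$

Consider a defect, with the notation of Definition 3. For each trace $K'$ on $K$, the items (1) provide the patterns $000$, $100$, $111$, $010$, $001$ and $101$ on $(c_u,a,b)$. The remaining patterns, $011$ and $110$, are provided by (2) if $K'\ne K$, and by $f$ and $f'$ if $K'=K$. Thus the set $K\cup\{c_u,a,b\}$, of size $d+1$, is shattered.

Now suppose that an intended model shatters a set $Y$ of size $d+1$. Let $Y_0=Y\setminus K$, so that $|Y_0|\ge3$. The traces of the classifiers on $X\cup C$ are those of the squares, the sets $X\cup C$ and $X$, and *small* sets with at most one element in each of $X$ and $C$. Only $X\cup C$ contains two elements of $C$. Hence $|Y_0\cap C|\le1$, and there are four cases.

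*Case 1: $Y_0$ contains four points of $X$.* Every three of these four points must be cut out by a square. Take one such triple. Two of its points differ in both coordinates, and these two also belong to a second triple. They therefore lie in two cells, contrary to (F1).

*Case 2: $Y_0=\{c_u,x,y,z\}$.* The sets $\{c_u,x,y\}$ and $\{c_u,x,z\}$ must be cut out by distinct $u$-squares. Both accept $x$, contrary to (F2).

In the remaining cases $|Y_0|=3$, so $K\subseteq Y$. Thus $Y_0$ is shattered by the classifiers that include $K$. None of these comes from (2).

*Case 3: $Y_0=\{x,y,z\}\subseteq X$.* Each pair must be cut out by a square. By (F3) and (F1), one of the pairs lies in a unique cell, and that cell contains the third point. This is a contradiction.

*Case 4: $Y_0=\{c_u,x,y\}$.* The set $\{x,y\}$ must be cut out by a square, so $x$ and $y$ share a cell. The set $\{c_u,x\}$ is cut out either by a $u$-square or by a small set, and in the latter case $x\equiv u+e_i$ for some $i$. Either way $x\in Q(z)$ for some $z\equiv u$. The same holds for $y$, with the same $z$ by (F2).

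Now $q(z)$ is the only $u$-square that accepts $x$ or $y$, and it accepts both. So $\{c_u,x\}$ and $\{c_u,y\}$ are both cut out by small sets, which gives $\{x,y\}=\{z+e_1,z+e_2\}$. By (F1), the only square accepting $x$ and $y$ is $q(z)$. It also accepts $c_u$, so $\{x,y\}$ is not cut out, a contradiction. ∎

### 3.4 Littlestone Dimension

For Littlestone dimension we attach markers to the sides of the squares.

**Theorem 3.** *For every $d\ge3$, satisfiability and finite satisfiability relative to $\mathbf{LD}_d$ are undecidable.*

*Proof.* We choose markers and items with the following two properties.

(a) In a model with a defect, the squares and the classifiers provided by the items form a family of Littlestone dimension at least $d+1$.

(b) In an intended model, $\mathrm{Ld}(\Phi_s)\le d-1$ for every instance $s$. In particular, $\mathrm{Ld}(\Phi)\le d$.

First let $d=3$. Take *side markers* $c_{u,i}$ and three further markers $z_1,z_2,z_3$. Put
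$$M_u=\{c_{u,1},\ c_{u,2},\ c_{u+e_2,1},\ c_{u+e_1,2}\}.$$
The marker $c_{u,i}$ belongs to exactly two of these sets, $M_u$ and $M_{u-e_j}$, and is their only common element. The items are
$$[\{c_{u,i}\},\{u,u+e_i\}],\qquad\langle\{c_{u,i}\},u\rangle,\qquad[N,\emptyset]\ \text{ for }N\subseteq\{z_1,z_2,z_3\}.$$
Let $g_{u,i}$ be a classifier provided by the first item.

For (a), consider a defect. For $l=1,2$, let $h_l$ be a classifier that the item $\langle\{c_{u,l}\},u\rangle$ provides for $a$.

- The four distinct classifiers $f,g_{u,i},f',h_i$ accept $a$ and $c_{u,i}$. Exactly the first two accept $b$.
- The four distinct classifiers $g_{u,j},h_j,g_{u-e_1,1},g_{u-e_2,2}$ accept $a$ and reject $c_{u,i}$. Exactly the first two accept $c_{u,j}$. These two differ on $G_{u+e_j}$, which is nonempty because $f'$ meets it.

Each quadruple has dimension $2$, so the classifiers that accept $a$ have dimension at least $3$. Those that reject $a$ shatter $\{z_1,z_2,z_3\}$. The total dimension is thus at least $4$.

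For (b), each $z_l$ is accepted by four classifiers, so $\mathrm{Ld}(\Phi_{z_l})\le2$. For any other $s$, it suffices to show that $\mathrm{Ld}(\Phi_s\cap\Phi_y)\le1$ for all $y\ne s$. This intersection is empty if $y$ is some $z_l$. There remain four kinds of pair $\{s,y\}$.

- *Two side markers.* The intersection consists of $u$-squares for at most one $u$, and is a sunflower by (F2).
- *Two points of $X$ in the same position.* It consists of the four classifiers $g_{v,l}$ that include this position. They form a sunflower.
- *Two points of $X$ in different positions.* It contains at most two squares and one $g_{v,l}$, so it has at most three members.
- *A point $x\in X$ and a marker $c_{u,i}$.* It has at most three members unless $x\equiv u$. In that case its members are $q(x)$, $q(x-e_j)$, $g_{u,i}$ and $\{c_{u,i},x\}$. All four accept $x$ and $c_{u,i}$, three accept $x+e_i$, and at most one accepts any other instance. No instance splits them evenly, so their dimension is at most $1$.

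To pass from $d$ to $d+1$, add a new marker $w$ to every $M_u$ and to the marker set of every item. Then take $d+1$ further new markers, with an item $[N,\emptyset]$ for each subset $N$ of them.

Given a defect, the classifiers that accept $w$ have dimension at least $d+1$ by the previous (a), and those that reject $w$ shatter $d+1$ instances. This gives (a) for $d+1$. In an intended model, $\Phi_w$ is a copy of the previous family, so it has dimension at most $d$, and it contains $\Phi_s$ for every old instance $s$. Each of the other new markers is accepted by $2^d$ classifiers. This gives (b). ∎

### 3.5 Boxes

Undecidability does not in general pass to subclasses of models, so boxes need their own argument. An instance of Post's correspondence problem is a pair of nonerasing morphisms $g,h:\Sigma^*\to\Delta^*$, where $\Sigma$ and $\Delta$ are disjoint alphabets. It is undecidable whether $g(v)=h(v)$ for some $v\in\Sigma^+$ [17], and also whether this holds for some $v\in\Sigma^\omega$ [19]. A finite solution $v$ gives the infinite solution $v^\omega$.

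We will read words off coloured orders as follows.

**Definition 4.** A *track* in a coloured linear preorder is a finite or infinite sequence $x_0<x_1<\cdots$ such that:

- terms whose indices differ by $1$ or $2$ have different colours;
- every $x\le x_0$ has the colour of $x_0$;
- every $x$ with $x_t\le x\le x_{t+1}$ has the colour of $x_t$ or of $x_{t+1}$.

**Lemma 2.** *Two tracks in the same coloured linear preorder have the same colour at every common index.*

*Proof.* Let the tracks be $(x_t)$ and $(y_t)$. We show by induction that $x_t$ and $y_t$ have a common colour $\ell_t$, and that every point between them has colour $\ell_{t-1}$ or $\ell_t$, where $\ell_{-1}=\ell_0$. For $t=0$ this follows from the second condition.

The colour of $x_{t+1}$ is neither $\ell_{t-1}$ nor $\ell_t$, and $x_{t+1}>x_t$. Hence $x_{t+1}>y_t$, and likewise $y_{t+1}>x_t$. By symmetry assume $x_{t+1}\le y_{t+1}$. All points from $x_{t+1}$ to $y_{t+1}$ lie between $y_t$ and $y_{t+1}$, so they have colour $\ell_t$ or the colour of $y_{t+1}$. Both claims for $t+1$ follow. ∎

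**Theorem 4.** *For every $n\ge2$, satisfiability and finite satisfiability relative to $\mathbf{BOX}_n$ are undecidable.*

*Proof.* Given $g$ and $h$, we construct a formula that has a model in $\mathbf{BOX}_n$ iff there is a finite or infinite solution, and a finite model in $\mathbf{BOX}_n$ iff there is a finite solution.

*The colours.* The *$g$-code* of $v=\sigma_1\sigma_2\cdots\in\Sigma^+\cup\Sigma^\omega$ is the word
$$\triangleright\ \sigma_1\,g(\sigma_1)\ \sigma_2\,g(\sigma_2)\cdots,$$
followed by $\triangleleft$ if $v$ is finite. Colour each occurrence of a symbol in a code by the following data:

- the symbol itself;
- the current block $\sigma g(\sigma)$ and the offset within it, if there is such a block;
- the number of earlier symbols, modulo $3$;
- for each $\Lambda\in\{\Sigma,\Delta\}$, the number of earlier symbols from $\Lambda\cup\{\triangleright\}$, modulo $3$. We call this the *$\Lambda$-counter*.

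Let $P_g$ be the finite set of these colours. Write $\alpha\to\beta$ if $\beta$ can follow $\alpha$ in a code. The maximal paths from the *initial* colour, that of $\triangleright$, spell exactly the $g$-codes. Define a disjoint set $P_h$ in the same way.

For $\Lambda\in\{\Sigma,\Delta\}$, let $R_\Lambda$ be a fresh copy of $(\Lambda\cup\{\triangleright,\triangleleft\})\times\mathbb Z/3\mathbb Z$. A colour of $P_g$ or $P_h$ whose symbol lies in $\Lambda\cup\{\triangleright,\triangleleft\}$ has a *projection* in $R_\Lambda$, consisting of its symbol and its $\Lambda$-counter.

We call these four sets *staircases*, and assign two *directions* to each:
$$P_g:\{1,2\},\qquad R_\Delta:\{2,3\},\qquad P_h:\{3,4\},\qquad R_\Sigma:\{4,1\}.$$
Below, $P$ ranges over $P_g,P_h$ and $R$ over $R_\Sigma,R_\Delta$. Each staircase has one odd and one even direction, and each $P$ shares exactly one direction with each $R$. A colour is *active* in the two directions of its staircase, except that the initial colours of $P_g$ and $P_h$ are active only in the even one. The remaining colours are markers $k_1,\dots,k_{2n}$.

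*The formula.* A classifier is *working* if it includes all markers. A *link* between $P$ and $R$ is a working classifier that meets exactly one colour of $P$ and exactly one colour of $R$, the latter being the projection of the former. The requirements are as follows.

- **(B1)** For each $j\le2n$, some classifier avoids $k_j$, includes the other markers, and includes every staircase colour that is not active in $j$.
- **(B2)** Every instance of a staircase is accepted by a working classifier that meets no other colour of that staircase.
- **(B3)** The initial colour of $P$ is nonempty. Every instance of a colour $\alpha\in P$ whose symbol is not $\triangleleft$ is accepted by a working classifier that meets, within $P$, exactly $\alpha$ and one colour $\beta$ with $\alpha\to\beta$.
- **(B4)** Every instance of $R$, and every instance of $P$ whose colour has a projection in $R$, is accepted by a link between $P$ and $R$.

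*From a model to a solution.* Consider a model in $\mathbf{BOX}_n$. For an instance $s$, let $s_1,\dots,s_{2n}$ list the coordinates of $e(s)$ and their negatives. For each classifier $f$ there are downward closed sets $L_j(f)\subseteq\mathbb R$ such that $s\in f$ iff $s_j\in L_j(f)$ for all $j$.

The classifier given by (B1) rejects $k_j$. So in some direction, $k_j$ is strictly larger than all other markers and all instances that are not active in $j$. These directions are distinct for distinct $j$, and we renumber them so that the $j$-th is $j$. Consequently, *a working classifier $f$ accepts a staircase instance $s$ iff $s_j\in L_j(f)$ for the directions $j$ in which $s$ is active.*

Preorder each staircase by the value in its odd direction. By (B2), if two of its instances have different colours, then neither is at most the other in both directions. They are therefore strictly ordered, and their order is reversed in the even direction. This has three consequences.

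(i) If a working classifier accepts $s$ and $s''$, and $s\le s'\le s''$ in their staircase, then it meets the colour of $s'$. Indeed, if this colour differs from that of $s$, then $s'$ is at most $s''$ in the odd direction and below $s$ in the even direction, so $s'$ is accepted.

(ii) If $s\in P$ has the initial colour, then so does every $s'\le s$ in $P$. Otherwise $s$ is below $s'$ in the even direction, which is the only one in which $s$ is active. Every working classifier accepting $s'$ then accepts $s$, contrary to (B2).

(iii) Let $f$ and $f'$ be links between $P$ and $R$. Suppose that $f$ accepts $p\in P$ and $r\in R$, that $f'$ accepts $p'\in P$ and $r'\in R$, and that $r$ and $r'$ have different colours. Then $p<p'$ iff $r<r'$.

To prove (iii), let $j$ be the shared direction, and note that $p$ and $p'$ also have different colours. If $p_j<p'_j$, then $p'$ is below $p$ in the other direction of $P$. Since $f$ rejects $p'$, we get $p'_j\notin L_j(f)$, and so $L_j(f)\subsetneq L_j(f')$. By symmetry, $p_j<p'_j$ is equivalent to this strict inclusion. The same holds for $r_j<r'_j$. Finally, the orders of $P$ and $R$ both agree with direction $j$ on these pairs if $j$ is odd, and both reverse it if $j$ is even.

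Now choose $p_0\in P_g$ of the initial colour. As long as the symbol of $p_t$ is not $\triangleleft$, apply (B3) to $p_t$, and let $p_{t+1}$ be an accepted instance of the colour $\beta$. By (i), only the colours of $p_t$ and $p_{t+1}$ occur between these two instances.

By (ii), $p_0<p_1$. Suppose $p_t<p_{t+1}$. The colours of $p_t,p_{t+1},p_{t+2}$ are distinct, so $p_{t+2}$ is not between $p_t$ and $p_{t+1}$, and $p_t$ is not between $p_{t+2}$ and $p_{t+1}$. Hence $p_{t+1}<p_{t+2}$. Thus $(p_t)$ is a track, and it spells the $g$-code of some $v$. If the model is finite, so is $v$.

Let $t_0<t_1<\cdots$ be the indices whose colours have a projection in $R$, so that $t_0=0$. By (B4), choose $r_m\in R$ linked to $p_{t_m}$. We claim that $(r_m)$ is a track. It is increasing by (iii), and the counters ensure the first condition of Definition 4.

Suppose that an instance between $r_m$ and $r_{m+1}$ has a third colour. By (B4) and (iii), this colour is the projection of a colour occurring between $p_{t_m}$ and $p_{t_{m+1}}$. But the only colours there are those of $p_{t_m},\dots,p_{t_{m+1}}$, and only the first and last have projections. This is a contradiction. The condition on instances at or below $r_0$ follows in the same way from (ii).

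We obtain a track in $R_\Sigma$ spelling $\triangleright v$ and a track in $R_\Delta$ spelling $\triangleright g(v)$, each followed by $\triangleleft$ if $v$ is finite. Likewise $P_h$ gives tracks for some $v'$ and for $h(v')$. Each of these tracks is infinite or ends at its only $\triangleleft$. By Lemma 2, $v=v'$ and $g(v)=h(v')$.

*From a solution to a model.* Let $v$ be a solution. Take one instance for each symbol occurrence in its $g$-code, in its $h$-code, and in the two common projections of these codes. Let directions $1,2,3,4$ be $+x,+y,-x,-y$ in the first two coordinates. Place $k_j$ at the unit vector of direction $j$, for every $j\le2n$.

For $t\ge0$, the $t$-th instance of $P$ receives the value $2t$ in its odd direction and $1+1/(t+1)$ in its even direction. An instance of $R$ receives, in the direction shared with $P$, the value of the corresponding instance of $P$. All other coordinates of staircase instances are $0$. Let $\Phi$ consist of the preimages of all boxes.

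The box $\{s:s_j<1\}$ witnesses (B1). Along each staircase, the odd values are strictly increasing nonnegative even integers, and the even values are strictly decreasing and greater than $1$. Hence the least box containing the markers and one instance, or two consecutive instances, contains no other instance of their staircase. This gives (B2) and (B3).

For corresponding instances $p\in P$ and $r\in R$, take the least box containing them and the markers. They agree in the shared direction, and each is nonpositive in the other's remaining direction. So this box contains only $p$ from $P$ and only $r$ from $R$. This gives (B4). ∎

The main result of this section collects Theorems 1–4.

**Corollary 1.** *Satisfiability relative to $\mathbf{VC}_d$ is decidable iff $d\le1$, and satisfiability relative to $\mathbf{BOX}_n$ is decidable iff $n=1$. The same holds for finite satisfiability. For each class in Theorems 2–4, the formulas valid in its finite models are not recursively enumerable, and so have no effective sound and complete axiomatization.*

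*Proof.* Only the last claim is new. Membership of a finite model in each class is decidable, since for boxes it suffices to try coordinates in $\{1,\dots,|S|\}$. Finite satisfiability is therefore recursively enumerable. As it is undecidable, its complement is not. ∎

## 4 Small Models and Approximation

The reduction of Theorem 2 uses the dimension bound exactly. We now show that this is unavoidable. We keep one instance of each type, and replace every missing witness by a copy of a retained instance, altered at a single classifier.

**Theorem 5.** *Let $\varphi$ be satisfied in $\Gamma=(S,\Phi)$. Then $\varphi$ is satisfied in an MCM $(S',\Phi')$ with $|S'|,|\Phi'|\le2^{3|\varphi|+2}$ such that:*

*(a) if $\mathrm{VC}(\Phi)=d<\infty$, then $\mathrm{VC}(\Phi')\le d+1$;*

*(b) if $\mathrm{Ld}(\Phi)=d<\infty$, then $\mathrm{Ld}(\Phi')\le d+1+\log_2(d+1)$.*

*Proof.* Let $(\Gamma,s^*,f^*)\models\varphi$. The *type* of an instance is the set of features of $\varphi$ and subformulas $\Box_{\mathtt F}\psi$ of $\varphi$ that are true at it. The *type* of a classifier is the set of subformulas $\Box_{\mathtt I}\psi$ that are true at it. The *signature* of $(s,f)$ consists of the two types and the value $f(s)$. It determines the truth of every subformula of $\varphi$ at $(s,f)$.

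Choose $S_0\ni s^*$ containing one instance of each realized type. Choose $\Phi_0\ni f^*$ containing a falsifying classifier for each $s\in S_0$ and each subformula $\Box_{\mathtt F}\psi$ that is false at $s$. We can take $|S_0|\le2^{|\varphi|}$ and $|\Phi_0|\le2^{2|\varphi|}$.

The new model has two copies of each member of $\Phi_0$. We write $\bar r$ for the original of a copy $r$. Its instances are:

- the members $s$ of $S_0$;
- the pairs $(s,r)$ such that $s\in S_0$ and $\bar r$ takes both values on the instances of $\Gamma$ that have the type of $s$.

We call $s$ the *base* of both $s$ and $(s,r)$. A new instance inherits the features and the type of its base, and a copy inherits the type of its original. For $x$ with base $s$, define
$$r(x)=\begin{cases}1-\bar r(s)&\text{if }x=(s,r),\\ \bar r(s)&\text{otherwise.}\end{cases}$$
In the first case we say that $r$ is *flipped* at $x$. At most one copy is flipped at each instance. The size bounds are immediate.

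By construction, for each copy $r$, the signatures of the new pairs $(x,r)$ are exactly those of the old pairs $(s,\bar r)$ with $s\in S$. We show by induction that each subformula has, at a new pair, the truth value determined by its signature.

The atomic and Boolean cases are clear. The case of $\Box_{\mathtt I}\psi$ follows from the equality of signatures just noted. Suppose that $\Box_{\mathtt F}\psi$ belongs to the type of $x$. Every pair $(x,r)$ has the signature of an old pair whose instance has this type, so $\psi$ holds at $(x,r)$. Suppose instead that it does not belong to the type of $x$. Some member of $\Phi_0$ falsifies $\psi$ at the base of $x$. One of its two copies is not flipped at $x$, and this copy falsifies $\psi$ at $x$. This completes the induction, so $\varphi$ holds at $s^*$ and either copy of $f^*$.

(a) If $d=0$, there are only two copies and the claim is clear. Let $d\ge1$, and suppose that a set $Y$ of $m=d+2$ new instances is shattered. Any two members of $Y$ receive different values from at least $2^{m-1}\ge4$ copies. Two instances with the same base do so from at most two. Hence the bases of the members of $Y$ are distinct.

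At most $m$ copies are flipped somewhere on $Y$, so $\Phi$ realizes at least $2^m-m$ patterns on these bases. By the Sauer–Shelah lemma [20], it realizes at most
$$\sum_{l\le d}\binom ml=2^m-m-1.$$
This is a contradiction.

(b) Suppose that $m=\mathrm{Ld}(\Phi')\ge d+1$. Start with $V=\Phi$ and with the set $W$ of all copies, and repeat the following step $d+1$ times. Choose a new instance $x$ that splits $W$ into two parts of dimension at least $\mathrm{Ld}(W)-1$, and let $s$ be its base. Choose a value $b$ such that $\{f\in V:f(s)=b\}$ is empty or has smaller dimension than $V$. Replace $V$ by this set, and $W$ by $\{r\in W:r(x)=b\}$.

At the end $V$ is empty and $\mathrm{Ld}(W)\ge m-d-1$. Every $r\in W$ is flipped at one of the chosen instances, since otherwise $\bar r\in V$. Thus $2^{m-d-1}\le|W|\le d+1$. ∎

Let $\mathrm{vc}(\varphi)$ be the least VC dimension of a model of $\varphi$. Let $\mathrm{vc}^*(\varphi)$ be the least VC dimension of a model within the size bound of Theorem 5. Both are $\infty$ if $\varphi$ is unsatisfiable, and both are finite otherwise.

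**Corollary 2.** *The function $\mathrm{vc}$ is not computable. The function $\mathrm{vc}^*$ is computable, and*
$$\mathrm{vc}(\varphi)\le\mathrm{vc}^*(\varphi)\le\mathrm{vc}(\varphi)+1.$$
*Given $\varphi$ and $d$, deciding whether $\mathrm{vc}^*(\varphi)\le d$ is in NEXPTIME.*

*Proof.* The first claim follows from Theorem 2, and the inequalities from Theorem 5. For the last claim, guess a model with at most $N=2^{3|\varphi|+2}$ instances and at most $N$ classifiers, and evaluate $\varphi$ in it. Shattered sets have size at most $\log_2N$, so its VC dimension can be found in time $N^{O(\log N)}=2^{O(|\varphi|^2)}$. Trying all such models computes $\mathrm{vc}^*$. ∎

In particular, for $d\ge2$ the bound $d+1$ in Theorem 5(a) cannot be lowered to $d$, even if the exponential size bound is replaced by an arbitrary computable one.

## 5 Application

An *abductive explanation* of a decision is a minimal conjunction of literals that is true of the instance and suffices for the decision [12]. Liu and Lorini call it *subjective* if it is an abductive explanation for every classifier that the agent considers possible. For a single feature $q$ and the decision $1$, their definition amounts to
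$$\mathtt{SubAXp}(q,1)=\Box_{\mathtt F}\Big(q\wedge\Box_{\mathtt I}\big(q\to(\mathsf t\wedge\Diamond_{\mathtt I}\neg\mathsf t)\big)\Big).$$
We say that background knowledge $\kappa$ *entails* $\psi$ over a class if $\kappa\wedge\neg\psi$ is not satisfiable in it.

**Corollary 3.** *Over each class in Theorems 2–4, and over its finite models, it is undecidable whether a given $\kappa$ entails $\mathtt{SubAXp}(q,1)$. This holds even if $\kappa$ is promised to have a finite model in the class and to entail $q\wedge\mathsf t$.*

*Proof.* Let $\varphi$ be a formula produced by the relevant reduction, and let $q$ not occur in it. Put
$$\kappa=q\wedge\mathsf t\wedge(\mathtt{SubAXp}(q,1)\vee\varphi).$$
This has a model with two instances and one classifier, and that model belongs to every class considered.

If $\varphi$ is unsatisfiable in the class, then the entailment holds. Otherwise take a model of $\varphi$, renaming unused features if necessary so that no instance uses $q$. Make $q$ true everywhere, and evaluate at an accepted instance. Then $\kappa$ holds. But $\mathtt{SubAXp}(q,1)$ fails, since it would imply both $\Box_{\mathtt I}\mathsf t$ and $\Diamond_{\mathtt I}\neg\mathsf t$. ∎

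An agent can nevertheless make sound use of a bound on the VC dimension. Write $\kappa\vdash_d\psi$ if $\mathrm{vc}^*(\kappa\wedge\neg\psi)>d+1$. The following is immediate from Corollary 2.

**Corollary 4.** *Deciding $\kappa\vdash_d\psi$, for $\kappa,\psi\in\mathcal L$ and $d\in\mathbb N$, is in coNEXPTIME. If $\kappa\vdash_d\psi$, then $\kappa$ entails $\psi$ over $\mathbf{VC}_d$. If $\kappa$ entails $\psi$ over $\mathbf{VC}_{d+1}$, then $\kappa\vdash_d\psi$.*

The dynamic operators of [14] only discard classifiers, so they preserve all our classes. The reduction axioms given there translate dynamic formulas into equivalent formulas of $\mathcal L$. Our decidability, undecidability and computability results therefore extend to the dynamic language. We do not claim the size and time bounds for it.

## 6 Conclusion

We have determined the bounds on the VC dimension, and on the dimension of a box representation, under which the logic of binary black box classifiers with infinitely many features remains decidable. In both cases undecidability begins at dimension two. For VC dimension, a tolerance of one unit restores the complexity upper bound of the unrestricted logic.

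Several questions remain. We have not settled Littlestone dimension two, nor whether the logarithmic term in Theorem 5(b) is necessary. Our results also do not determine the status of linear classifiers in a fixed dimension greater than one, or of neural networks with a fixed architecture.
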